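# The Second-Order Cost of Discounting in Policy Gradient: Entropy, Replay, and Arbitrary Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient (PG) algorithms use a discount factor $\gamma$ even when they are judged by total or average reward. Wu et al. (2022) justified this practice with approximation error bounds of order $1-\gamma$. We work in their entropy-regularized setting, at any positive temperature, and show that the resulting loss is of order $(1-\gamma)^2$. For an arbitrary policy class, the square root of the optimality gap exceeds its best value in the class by $O(1-\gamma)$, with optimal dependence on the temperature and on the termination or mixing time. In continuing tasks this requires one round of experience replay, and it fails for the textbook discounted objective. For classes containing the optimal policy, assumptions on that one policy suffice. There we find the exact worst-case loss in episodic tasks. In continuing tasks, the two errors bounded by Wu et al. enter the loss as a product, with an optimal constant.

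## 1. Introduction

Most PG implementations combine discounted values with undiscounted state visitation counts. The resulting update need not be the gradient of any objective (Nota & Thomas, 2020), yet it performs well. Wu et al. (2022) offered two explanations. Their Theorems 4.2 and 4.4 show that discounted values and visitation counts are within $O(1-\gamma)$ of the undiscounted ones. They also argued that experience replay merely changes the start distribution of the discounted objective.

Related guarantees have the same order. This is true of the gradient mismatch bounds of W. Wang et al. (2025) and of the reductions from average to discounted reward (Jin & Sidford, 2021; J. Wang et al., 2022).

Two questions remain. First, an error common to all policies does not affect optimization, so how much of the approximation error is actually paid? Second, the replay argument needs a policy class that contains the maximizer (Wu et al., 2022, Remark 4.5), so what does replay do for other classes? We make three contributions.

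1. We replace the uniform error bounds by bounds that shrink with the square root of the optimality gap (Theorems 1 and 2). They involve only the optimal policy and give second-order losses with sharp constants.
2. We prove a second-order guarantee for every policy class (Theorem 3 and Table 1). It needs no convexity, smoothness, or realizability.
3. We show that the guarantee has optimal order and that continuing tasks need replay to attain it (Section 5).

*Table 1.* Bounds on the true optimality gap of a discounted maximizer. Here $\varepsilon=1-\gamma$, $\Delta_\Pi$ is the best gap in the class, $B$ bounds the rewards, and $\tau$ is the temperature. The termination and mixing times are $T$ and $K$.

| | episodic | continuing |
|---|---|---|
| from uniform error bounds | $\Delta_\Pi+2\varepsilon BT^2$ | $\Delta_\Pi+2\varepsilon BK$ |
| Theorem 3 | $\big(\sqrt{\Delta_\Pi}+7\varepsilon BT^2/\sqrt\tau\big)^2$ | $\big(\sqrt{\Delta_\Pi}+9\varepsilon BK^{3/2}/\sqrt\tau\big)^2$, with replay |

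For an accurate class, a gap of size $\delta$ therefore needs an effective horizon $1/(1-\gamma)$ of order $\delta^{-1/2}$ instead of $\delta^{-1}$.

## 2. Problem Setup and Preliminaries

This section fixes the model, which follows Wu et al. (2022), and the surrogate objective.

### 2.1. Markov Decision Process

**Policies and rewards.** The Markov decision process (MDP) has finitely many states and actions, transitions $P(s'|s,a)$, rewards $R(s,a)$, and initial distribution $\rho_0$. Fix $\tau>0$ and $\gamma\in(0,1)$, and put $\varepsilon=1-\gamma$. A stationary policy $\pi$ has transition matrix $P^\pi$ and regularized reward
$$\tilde R^\pi(s)=\sum_a\pi(a|s)\big[R(s,a)-\tau\log\pi(a|s)\big].$$
We write $sp(f)=\max f-\min f$.

**Discounted values.** For a nonnegative row vector $\nu$, let
$$V_\gamma^\pi=(I-\gamma P^\pi)^{-1}\tilde R^\pi,\qquad U^\pi=\varepsilon V^\pi_\gamma,\qquad J_\gamma(\pi;\nu)=\langle\nu,V^\pi_\gamma\rangle .$$

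### 2.2. Objectives and Tasks

**Episodic task.** Vectors and matrices are indexed by nonterminal states, and values vanish at the terminal state $z$. We consider *proper* policies, which reach $z$ almost surely from every state. Put
$$Z^\pi=(I-P^\pi)^{-1},\qquad d^\pi=\rho_0Z^\pi,\qquad T^\pi=\|Z^\pi\mathbf 1\|_\infty .$$

**Continuing task.** Let $d^\pi$ be the Cesàro limit of $\rho_0(P^\pi)^k$, so that $d^\pi P^\pi=d^\pi$. For a stochastic matrix $M$, let $\chi(M)$ be half the largest $\ell_1$ distance between two rows. Then $sp(Mf)\le\chi(M)sp(f)$. Put
$$K^\pi=1+\sum_{k\ge1}\chi\big((P^\pi)^k\big)\in[1,\infty].$$

In both tasks the true objective is $J(\pi)=\langle d^\pi,\tilde R^\pi\rangle$. We make one standing assumption.

**Assumption 1 (optimal policy).** There are a vector $V^\star$ and a constant $g$ such that
$$\pi^\star(a|s)=\exp\Big(\tfrac1\tau\Big[R(s,a)+\sum_{s'}P(s'|s,a)V^\star(s')-V^\star(s)-g\Big]\Big)\tag{1}$$
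is a policy. In episodic tasks, $g=0$ and $\pi^\star$ is proper.

This is the soft Bellman optimality equation. It holds when all policies are proper or all are ergodic, as Wu et al. assume. Indeed, the continuous function $J$ then has a maximizer $\pi$, where we take $\rho_0$ with full support. For $\pi'\propto\exp(Q^\pi/\tau)$, their Proposition 3.1 gives
$$J(\pi')-J(\pi)=\tau\sum_sd^{\pi'}(s)\,\mathrm{KL}\big(\pi(\cdot|s)\|\pi'(\cdot|s)\big).$$
Since $d^{\pi'}>0$, we get $\pi=\pi'$, which is (1).

A star marks quantities of $\pi^\star$. In particular, $V_\gamma^\star$ is the discounted value of the *undiscounted* optimum. The optimality gap is $\Delta(\pi)=J(\pi^\star)-J(\pi)$.

### 2.3. The Implemented Surrogate

Define
$$\nu^\pi=d^\pi(I-\gamma P^\pi)=\begin{cases}\gamma\rho_0+\varepsilon d^\pi&\text{(episodic)},\\ \varepsilon d^\pi&\text{(continuing)}.\end{cases}$$
The discounted visitation counts of $\pi$ started from $\nu^\pi$ are exactly $d^\pi$. The commonly implemented PG is therefore the gradient of $J_\gamma(\cdot\,;\nu)$ with $\nu$ frozen at $\nu^\pi$ (Kakade, 2001; Nota & Thomas, 2020). The gap seen by this surrogate is
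$$\Delta_\gamma(\pi)=J_\gamma(\pi^\star;\nu^\pi)-J_\gamma(\pi;\nu^\pi).$$

We have $\Delta_\gamma(\pi)\le0$ whenever $\pi$ maximizes $J_\gamma(\cdot\,;\nu^\pi)$ over a class containing $\pi^\star$. This includes the unrestricted discounted optimum $\pi_\gamma$, which maximizes the discounted value at every state. In episodic tasks $\pi_\gamma$ is proper because, like $\pi^\star$, it has full support.

## 3. Perturbation Approach for the Optimality Gap

We first express the surrogate error as a change in visitation counts. We then bound that change by the gap itself.

### 3.1. Gap Difference

Let $k^\pi(s)=\mathrm{KL}(\pi(\cdot|s)\|\pi^\star(\cdot|s))$.

**Proposition 1.** *In both tasks,*
$$\Delta(\pi)=\tau\langle d^\pi,k^\pi\rangle,\qquad \Delta_\gamma(\pi)-\Delta(\pi)=\langle d^\pi-d^\star,U^\star\rangle .$$

*Proof.* Taking logarithms in (1) and averaging over $\pi$ gives
$$\tilde R^\pi+P^\pi V^\star-V^\star-g=-\tau k^\pi.\tag{2}$$
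Multiply by $d^\pi$. The vector $d^\pi(I-P^\pi)$ equals $\rho_0$ in episodic tasks and $0$ in continuing tasks. Subtracting the same identity for $\pi^\star$ proves the first formula.

The second follows from $J_\gamma(\pi;\nu^\pi)=J(\pi)$, applied to both $\pi$ and $\pi^\star$, and from $\nu^\pi-\nu^\star=\varepsilon(d^\pi-d^\star)$. □

*Remark 1.* The ingredients are known. For the first formula, see Mei et al. (2020) and Adamczyk et al. (2025). For $J_\gamma(\pi;\nu^\pi)=J(\pi)$, see Singh et al. (1994) and Nota (2022).

### 3.2. Sensitivity of Visitation Counts

The following two lemmas are proved in Appendix A.

**Lemma 1 (episodic tasks).** *If $\|Z^\star|f|\|_\infty\le D$, then for every proper $\pi$ and $y\in(0,1)$,*
$$|\langle d^\pi-d^\star,f\rangle|\le\frac Dy\Big[\frac{\Delta(\pi)}\tau-\log(1-y^2)\Big].$$

**Lemma 2 (continuing tasks).** *Let $M$ and $M^\star$ be stochastic matrices, and let $d$ be a stationary distribution of $M$. Assume that $\mathcal I=\sum_sd(s)\,\mathrm{KL}(M(s,\cdot)\|M^\star(s,\cdot))$ is finite. Suppose $\phi-M^\star\phi=f-p$ for a constant $p$. Then*

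*(i) $(\langle d,f\rangle-p)^2\le sp(f)\big[\tfrac12sp(f)+sp(M^\star\phi)\big]\,\mathcal I$;*

*(ii) if $f\ge0$, then $\big(\sqrt{\langle d,f\rangle}-\sqrt p\big)^2\le sp(\phi)\,\mathcal I$.*

For $M=P^\pi$, $M^\star=P^\star$, and $d=d^\pi$, data processing and Proposition 1 give $\mathcal I\le\Delta(\pi)/\tau$.

## 4. Analysis of Discounted Implementations

We begin with bounds that depend only on $\pi^\star$ and then treat arbitrary policy classes.

### 4.1. Second-Order Approximation Error

For episodic tasks, let $D=\|Z^\star|U^\star|\|_\infty$. Then $D\le\varepsilon\|\tilde R^\star\|_\infty(T^\star)^2$, which is the scale of the value error in Theorem 4.2 of Wu et al. For $0\le x<1$, define
$$\Psi(x)=\inf_{x<y<1}\frac{-x\log(1-y^2)}{y-x}.$$

**Theorem 1 (episodic tasks).** *Every proper policy satisfies*
$$|\Delta_\gamma(\pi)-\Delta(\pi)|\le D\Big(2\sqrt{\Delta(\pi)/\tau}+\Delta(\pi)/\tau\Big).$$
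*If $\Delta_\gamma(\pi)\le0$ and $D<\tau$, then*
$$\Delta(\pi)\le\tau\Psi(D/\tau)\le\frac{4\tau D^2}{(\tau-D)^2}.$$
*Conversely, fix $\gamma$, $\tau$, and $D>0$. Over all MDPs with these parameters and all proper $\pi$ with $\Delta_\gamma(\pi)\le0$, the supremum of $\Delta(\pi)$ is exactly $\tau\Psi(D/\tau)$ if $D<\tau$. It is infinite if $D\ge\tau$.*

For continuing tasks, let
$$E_d=sp(U^\star),\qquad E_v=sp(V^\star-V^\star_\gamma).$$
When $\pi^\star$ is ergodic, $E_v$ is the value error in Theorem 4.4 of Wu et al., evaluated at $\pi^\star$. Also, $E_d$ is at most $sp(\tilde R^\star)$ times their distribution error from the worst start state.

**Theorem 2 (continuing tasks).** *Every policy satisfies*
$$|\Delta_\gamma(\pi)-\Delta(\pi)|\le\min\Big\{E_d,\ \sqrt{E_d(E_d+2E_v)\,\Delta(\pi)/(2\tau)}\Big\}.$$
*If $\Delta_\gamma(\pi)\le0$, then*
$$\Delta(\pi)\le\min\Big\{E_d,\ \frac{E_d(E_d+2E_v)}{2\tau}\Big\}.\tag{3}$$
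*When $K^\star<\infty$, this is at most $\varepsilon^2sp(\tilde R^\star)^2(K^\star)^3/\tau$.*

*Conversely, fix $\gamma$, $\tau$, $E_d>0$, and $E_v\ge0$. The corresponding supremum of $\Delta(\pi)$ is at least*
$$\min\Big\{E_d,\ (E_d+2E_v)\tanh\frac{E_d}{2\tau}\Big\}.$$

The ratio of the two bounds tends to one as $E_d/\tau\to0$, uniformly in $E_v$. Bound (3) uses no ergodicity. The upper bounds of both theorems are proved in Appendix B, and the converses in Sections 5.1 and 5.2.

### 4.2. Arbitrary Policy Classes and Experience Replay

Let $\Pi$ be any nonempty set of policies, and let $\Delta_\Pi=\inf_{\pi\in\Pi}\Delta(\pi)$.

**Assumption 2.** There are positive constants such that, for all $\pi\in\Pi\cup\{\pi^\star\}$:

- in episodic tasks, $T^\pi\le T$ and $\|\tilde R^\pi\|_\infty\le B$, where $B\ge\tau/T$;
- in continuing tasks, $K^\pi\le K$ and $sp(\tilde R^\pi)\le B$.

The hypotheses of Wu et al. imply this assumption. If every episode survives $m$ steps with probability at most $\alpha$, take $T=m/(1-\alpha)$. If every row of $(P^\pi)^k$ is within $C\beta^k$ of $d^\pi$ in $\ell_1$, with $C\ge1$, take $K=1+(1+\log C)/(1-\beta)$. A suitable $B$ always exists.

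A policy in $\Pi$ is a *$\xi$-maximizer from $\rho$* if its discounted objective is within $\xi$ of the supremum over $\Pi$. The objective here is $J_\gamma(\cdot\,;\rho)$ in episodic tasks and $\varepsilon J_\gamma(\cdot\,;\rho)$ in continuing tasks.

**Theorem 3 (arbitrary policy classes).** *Let Assumption 2 hold.*

*(a) In an episodic task, every $\xi$-maximizer $\hat\pi$ from $\rho_0$ satisfies*
$$\sqrt{\Delta(\hat\pi)}\le\sqrt{\Delta_\Pi}+\sqrt\xi+7\,\frac{(1-\gamma)BT^2}{\sqrt\tau}.$$

*(b) In a continuing task, let $\gamma\ge1/2$ and $\xi\le(1-\gamma)BK$. Let $\pi_1,\dots,\pi_j$, with $j\ge1$, be $\xi$-maximizers from arbitrary start distributions. Let $\rho_{\rm replay}$ be any convex combination of $d^{\pi_1},\dots,d^{\pi_j}$. Then every $\xi$-maximizer $\hat\pi$ from $\rho_{\rm replay}$ satisfies*
$$\sqrt{\Delta(\hat\pi)}\le\sqrt{\Delta_\Pi}+\sqrt\xi+9\,\frac{(1-\gamma)BK^{3/2}}{\sqrt\tau}.$$

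The proof is in Appendix C. With $j=1$, part (b) describes one round of replay: optimize, fill a buffer with states visited by the resulting policy, and optimize again from those states. The guarantee persists in later rounds, however old and new data are mixed.

*Remark 2 (scope).* The gaps refer to the regularized objective, and we claim no second-order rate at $\tau=0$. When $\Delta_\Pi=\xi=0$, our bounds improve on the first-order ones once $1-\gamma$ is below a constant times $\tau/(BT^2)$ or $\tau/(BK^2)$. Theorem 3 uses the buffer as a start distribution and concerns approximate maximizers. It does not assert that gradient ascent finds them in a nonconcave parameterization.

## 5. Examples

These examples prove the lower bounds. The first two use the following construction. Given transitions, a full-support policy $\pi^\star$, and a vector $V^\star$, solve (1) for $R$ with $g=0$. Then $\pi^\star$ is optimal and $\tilde R^\star=V^\star-P^\star V^\star$.

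### 5.1. Exact Worst Case in Episodic Tasks

**MDP.** At the start state $o$, the action selects state $+$ or $-$. There the actions are to stay or to terminate. The policy $\pi^\star$ selects a sign uniformly and then terminates with probability $1/n$ per step, where $n\ge2$. Take $V^\star(o)=0$ and $V^\star(\pm)=\mp v$, with $v$ chosen so that $U^\star(\pm)=\mp D/n$. Then $U^\star(o)=0$ and $\|Z^\star|U^\star|\|_\infty=D$.

**Policy.** For $y\in(0,1)$, let $\pi$ select $\pm$ with probability $(1\pm y)/2$ and terminate there with probability $(1\mp y)/n$.

**Result.** We have $d^\pi(\pm)=n(1\pm y)/(2(1\mp y))$. Put $m(y)=2y/(1-y^2)$. Proposition 1 gives $\Delta-\Delta_\gamma=Dm(y)$ and, as $n\to\infty$,
$$\frac\Delta\tau\to\sum_\pm\frac{1\pm y}2\Big[\log(1\pm y)+\log(1\mp y)-1+\frac1{1\mp y}\Big]=ym(y)+\log(1-y^2)=:L(y).$$
The ratio $L/m$ is continuous and less than $y$. It tends to $0$ as $y\to0$ and to $1$ as $y\to1$.

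If $x=D/\tau<1$, let $y_0$ be the first point where $L/m=x$, so that $y_0>x$. For $y<y_0$ and large $n$, we have $\Delta_\gamma<0$. Moreover,
$$L(y_0)=xm(y_0)=\frac{-x\log(1-y_0^2)}{y_0-x}\ge\Psi(x).$$
If $x\ge1$, every $y$ gives $\Delta_\gamma<0$ for large $n$, and $L(y)\to\infty$ as $y\to1$. This proves the converse in Theorem 1.

### 5.2. Optimal Constant in Continuing Tasks

**MDP.** The states are $0$ and $1$. An action specifies the next state and one of $N\ge e^{E_d/\tau}$ labels, which do not affect transitions. Put $\sigma=E_d/(E_d+E_v)$. For $u\in(0,1)$, put $p=(1-u)/2$ and $q=1-p$.

The policy $\pi^\star$ uses uniform labels. With probability $\sigma$ it redraws the state from Bernoulli$(p)$, and otherwise it stays. Choose $V^\star$ so that $U^\star(0)-U^\star(1)=E_d$. The matrix $P^\star$ multiplies differences between the two states by $1-\sigma$. Hence (5) in Appendix B gives $sp(V^\star-V_\gamma^\star)=E_d(1-\sigma)/\sigma=E_v$.

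**Policy.** Let $\pi$ redraw from Bernoulli$(q)$ instead.

**Result.** Proposition 1 gives $\Delta-\Delta_\gamma=uE_d$ and
$$\Delta=\tau u\log\frac{1-\sigma p}{1-\sigma q}=2\tau u\operatorname{artanh}\frac{uE_d}{E_d+2E_v}.$$
Thus $\Delta\le uE_d$ whenever $uE_d\le(E_d+2E_v)\tanh(E_d/2\tau)$. Biasing the labels adds any amount in $[0,\tau\log N]$ to $\Delta$ without changing $d^\pi$. We can therefore arrange $\Delta=uE_d$ and $\Delta_\gamma=0$. Taking the supremum over $u$ proves the converse in Theorem 2.

### 5.3. Optimal Order for the Unrestricted Class

**MDP.** We adapt the binary chain used by Nota & Thomas (2020) and Wu et al. (2022). Let $n\ge2$, $\lambda=1-1/n$, $\tau\le1$, and $\varepsilon\le\tau/n^2$. Every state has two actions. At each step, with probability $1/n$, the process terminates (episodic) or resets to the start state $o$ (continuing). Otherwise:

- from $o$, action $\pm$ leads to $x_\pm$;
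- $x_\pm$ moves to $y_\pm$ with probability $1/n$ and otherwise stays;
- $y_\pm$ stays.

The rewards at $o,x_\pm,y_\pm$ are $0,\pm\lambda,\mp1$, each reduced by $\tau\log2$. Assumption 2 holds for all policies with $B=3$ and $T=K=n$.

**Result.** The uniform policy solves (1) with $g=0$, $V^\star(o)=V^\star(x_\pm)=0$, and $V^\star(y_\pm)=\mp n$. The discounted optimum $\pi_\gamma$ is uniform away from $o$. Subtracting the Bellman equations of the two branches shows that $\pi_\gamma(\pm|o)\propto e^{\pm h}$, where
$$\tau h=\frac{\gamma\lambda^2\varepsilon}{(1-\gamma\lambda)(1-\gamma\lambda^2)}\in\Big[\frac{\varepsilon n^2}{48},\ \varepsilon n^2\Big].$$
Since $h\le1$,
$$k^{\pi_\gamma}(o)=\int_0^ht\operatorname{sech}^2t\,dt\ge h^2/5.$$
The weight of $o$ is $1$ in the episodic task and $1/n$ in the continuing task. The gaps are therefore at least $c\varepsilon^2n^4/\tau$ and $c\varepsilon^2n^3/\tau$, for a universal $c>0$.

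Here $\Delta_\Pi=0$, and $\pi_\gamma$ is a maximizer from every start distribution. The last terms in Theorem 3 are thus optimal up to constants, whatever the number of replay rounds.

### 5.4. Replay Is Needed in Continuing Tasks

**MDP.** Regardless of the action, the start state $o$ moves to a state $u$ with probability $1/n$ per step, and $u$ is never left. In both states the two actions pay $0$ and $1$. Then $g=\tau\log(1+e^{1/\tau})>1$, and $\tilde R^\pi(s)$ can take any value in $[0,g]$.

**Policies.** Let $\varepsilon n\le1$. Take $\Pi=\{\bar\pi,\pi'\}$, with regularized rewards $(g-1,\,g)$ and $(g,\,g-\varepsilon n)$ at $(o,u)$, respectively. Then $B=1$, $K=n$, and $\Delta_\Pi=0$.

**Result.** From $o$, the discounted weights of $o$ and $u$ are in the ratio $\varepsilon n:\gamma$. The textbook discounted objective therefore selects $\pi'$, whose gap is $(1-\gamma)BK$ at every temperature. The replay distribution is concentrated on $u$ and selects $\bar\pi$. A small return probability from $u$ to $o$ makes the chain irreducible and changes these quantities arbitrarily little.

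## 6. Related Works

**Approximation error of discounting.** The closest work is Wu et al. (2022). Baxter & Bartlett (2001) and Kakade (2001) studied the bias of discounted gradients. W. Wang et al. (2025) bound the limit inferior of the squared norm of the normalized *discounted* gradient along biased iterates by $O((1-\gamma)^2)$. That is a stationarity guarantee, and it does not bound the true gap in a general class.

**Reductions from average reward.** Jin & Sidford (2021) and J. Wang et al. (2022) prove first-order reductions for the unregularized objective, using mixing time and bias span. Such reductions underlie the sharp sample complexity results of Zurek & Chen (2026). The first term in (3) is a bound of this kind.

**Retraining and restarts.** That curvature turns a first-order perturbation into a second-order loss is a classical principle. Our replay rounds resemble repeated retraining in performative prediction (Perdomo et al., 2020), whose convergence analysis uses strong convexity in the parameters. Theorem 3 places no such condition on the class. Choosing a better start distribution is an idea of Kakade & Langford (2002).

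**Inequalities for Markov chains.** Our lemmas use the variational method of Donsker & Varadhan (1975). Lemma 1 is a signed form of the exponential moment argument of Khas'minskii (1959). Lemma 2 is a transportation-information inequality in the sense of Guillin et al. (2009). The two-state extremal chain and its constant come from León & Perron (2004), who assume reversibility. Glynn & Ormoneit (2002) used the Poisson equation to obtain Hoeffding bounds.

## 7. Conclusion

With entropy regularization, the first-order errors of discounting largely cancel between good policies. The remaining loss is quadratic in $1-\gamma$ for every accurate policy class, and this order is optimal. In continuing tasks the cancellation depends on the start distribution, and one round of replay supplies a suitable one.

## References

Adamczyk, J., Makarenko, V., Tiomkin, S., and Kulkarni, R. V. Average-reward soft actor-critic. arXiv:2501.09080, 2025.

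Baxter, J. and Bartlett, P. L. Infinite-horizon policy-gradient estimation. *JAIR*, 15, 2001.

Donsker, M. D. and Varadhan, S. R. S. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 28, 1975.

Glynn, P. W. and Ormoneit, D. Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett.*, 56, 2002.

Guillin, A., Léonard, C., Wu, L., and Yao, N. Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields*, 144, 2009.

Jin, Y. and Sidford, A. Towards tight bounds on the sample complexity of average-reward MDPs. In *ICML*, 2021.

Kakade, S. Optimizing average reward using discounted rewards. In *COLT*, 2001.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Khas'minskii, R. Z. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.*, 4, 1959.

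León, C. A. and Perron, F. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.*, 14, 2004.

Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

Nota, C. On the convergence of discounted policy gradient methods. arXiv:2212.14066, 2022.

Nota, C. and Thomas, P. S. Is the policy gradient a gradient? In *AAMAS*, 2020.

Perdomo, J. C., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. In *ICML*, 2020.

Singh, S. P., Jaakkola, T., and Jordan, M. I. Learning without state-estimation in partially observable Markovian decision processes. In *ICML*, 1994.

Wang, J., Wang, M., and Yang, L. F. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.

Wang, W., Zhou, X., He, J., and Duan, X. Analysis of on-policy policy gradient methods under distribution mismatch. arXiv:2503.22244, 2025.

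Wu, S., Shi, L., Wang, J., and Tian, G. Understanding policy gradient algorithms: A sensitivity-based approach. In *ICML*, 2022.

Zurek, M. and Chen, Y. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## Outline of the Appendix

Appendix A proves the two sensitivity lemmas. Appendix B proves the upper bounds in Theorems 1 and 2. Appendix C proves Theorem 3.

## A. Proof of Lemmas 1 and 2 (Sensitivity Bounds)

For distributions $\mu,\mu'$ and a positive function $w$, Jensen's inequality gives
$$\langle\mu,\log w\rangle\le\mathrm{KL}(\mu\|\mu')+\log\langle\mu',w\rangle.\tag{4}$$

### A.1. Episodic Task (Lemma 1)

We may assume $D>0$. Let $f_\pm$ be the positive and negative parts of $f$. Put $\phi_\pm=Z^\star f_\pm$, $\phi=\phi_+-\phi_-$, and $t=y/D$. Define
$$w=1+\frac{t\phi_+}{1-y}-\frac{t\phi_-}{1+y},\qquad w(z)=1 .$$
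Since $\phi_\pm\ge0$ and $\phi_++\phi_-\le D$,
$$\frac1{1+y}\le w\le\frac1{1-y},\qquad w=1+\frac{t\phi+ty(\phi_++\phi_-)}{1-y^2}\le\frac{1+t\phi}{1-y^2}.$$
Let $\bar P^\star$ be the transition kernel of $\pi^\star$ including $z$. At every nonterminal state,
$$w-\bar P^\star w=\frac{tf_+}{1-y}-\frac{tf_-}{1+y}\ge tfw .$$
Hence $\bar P^\star w\le e^{-tf}w$. Apply (4) to the next-state laws of $\pi$ and $\pi^\star$. Data processing and $\log w(z)=0$ give
$$tf\le(I-P^\pi)\log w+k^\pi .$$
Multiplying by $d^\pi$, we obtain
$$t\langle d^\pi,f\rangle\le\langle\rho_0,\log w\rangle+\frac{\Delta(\pi)}\tau\le t\langle\rho_0,\phi\rangle-\log(1-y^2)+\frac{\Delta(\pi)}\tau .$$
Since $\langle\rho_0,\phi\rangle=\langle d^\star,f\rangle$, this is one side of the claim. Replacing $f$ by $-f$ gives the other. □

### A.2. Continuing Task (Lemma 2)

Averaging (4) over $d$ and using $dM=d$ gives, for every $w>0$,
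$$\mathcal I\ge\langle d,\log(w/M^\star w)\rangle .$$
The constant $p$ is the mean of $f$ under any stationary distribution of $M^\star$. In particular $\min f\le p\le\max f$, and both claims are trivial for constant $f$. Assume $f$ is not constant.

**Part (i).** Rescale and shift so that $\min f=0$ and $\max f=1$. Take any $b>sp(M^\star\phi)$, and put $h=M^\star\phi-\min M^\star\phi$. Then $0\le h\le b$ and $M^\star(h+f)=h+p$.

For $t>0$, put $\ell=pt+(2b+1)t^2/8$. We claim that
$$t\langle d,f\rangle\le\mathcal I+\ell .$$
This is immediate if $\ell\ge t$. Otherwise, let $y=t-\ell>0$ and
$$\Gamma(r)=\frac{1-r}{1-e^{-y}}-\frac r{e^\ell-1}.$$
The function $\Gamma$ is affine, with slope
$$-\tfrac12\big(\coth\tfrac y2+\coth\tfrac\ell2\big)<-\big(\tfrac1y+\tfrac1\ell\big)\le-\tfrac4t .$$
Let $p'=p+bt/4$. Then $\ell=p't+t^2/8$, so $0<p'<1$. Hoeffding's lemma states that $1-p'+p'e^t\le e^\ell$, which rearranges to $\Gamma(p')\ge1$. Hence $\Gamma(p)>1+b$, and there is $c>0$ with
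$$\frac p{e^\ell-1}\le c\le\frac{1-p}{1-e^{-y}}-b-1 .$$
These two inequalities imply, at every state,
$$\log\frac{c+h+v}{c+h+p}\ge tv-\ell$$
for $v=0$ and $v=1$, respectively. By concavity, the same holds for all $v\in[0,1]$. Taking $w=c+h+f$ proves the claim.

Optimizing over $t$ gives $\langle d,f\rangle-p\le\sqrt{(b+1/2)\mathcal I}$. To finish, let $b\downarrow sp(M^\star\phi)$, repeat the argument for $-f$, and undo the scaling.

**Part (ii).** Put $q=\langle d,f\rangle$ and $H=sp(\phi)>0$, and shift $\phi$ into $[0,H]$. If $q>p$, take $w=c+\phi$ with $c>0$. Since $\log x\ge1-1/x$,
$$\mathcal I\ge\Big\langle d,\frac{f-p}{c+\phi}\Big\rangle\ge\frac q{c+H}-\frac pc .$$
The supremum of the right side over $c>0$ is $(\sqrt q-\sqrt p)^2/H$. If $q<p$, the choice $w=c+H-\phi$ gives the same bound with $p$ and $q$ exchanged. □

## B. Proof of Theorems 1 and 2 (Upper Bounds)

### B.1. Episodic Task (Theorem 1)

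Write $\mathcal I=\Delta(\pi)/\tau$ and $x=D/\tau$. Proposition 1 and Lemma 1 give, for all $y\in(0,1)$,
$$|\Delta_\gamma(\pi)-\Delta(\pi)|\le\frac Dy\big[\mathcal I-\log(1-y^2)\big].$$
Use $-\log(1-y^2)\le y^2/(1-y)$ and take $y=\sqrt{\mathcal I}/(1+\sqrt{\mathcal I})$, or let $y\downarrow0$ if $\mathcal I=0$. This gives the first claim.

If $\Delta_\gamma(\pi)\le0$, the same display gives $(y-x)\mathcal I\le-x\log(1-y^2)$. Hence $\mathcal I\le\Psi(x)$. For $x>0$, the choice $y=2x/(1+x)$ shows that $\Psi(x)\le4x^2/(1-x)^2$. Also $\Psi(0)=0$. □

### B.2. Continuing Task (Theorem 2)

Put $\phi^\star=V^\star-\gamma V^\star_\gamma$. The Bellman equations are $V^\star+g=\tilde R^\star+P^\star V^\star$ and $V_\gamma^\star=\tilde R^\star+\gamma P^\star V^\star_\gamma$. They give
$$P^\star\phi^\star=V^\star-V^\star_\gamma+g,\qquad\phi^\star-P^\star\phi^\star=U^\star-g.\tag{5}$$
Apply Lemma 2(i) with $f=U^\star$ and $p=g=\langle d^\star,U^\star\rangle$. We obtain
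$$\langle d^\pi-d^\star,U^\star\rangle^2\le E_d\big(\tfrac12E_d+E_v\big)\Delta(\pi)/\tau .$$
Also $|\langle d^\pi-d^\star,U^\star\rangle|\le E_d$. Proposition 1 now gives the first claim. If $\Delta_\gamma\le0$, then $\Delta\le|\Delta_\gamma-\Delta|$, which yields (3).

Suppose $K^\star<\infty$. For any $f$, the solutions of $\phi-P^\star\phi=f-\langle d^\star,f\rangle$ are, up to constants,
$$\phi=\sum_{k\ge0}\big[(P^\star)^kf-\langle d^\star,f\rangle\big].$$
Consequently,
$$sp(\phi)\le K^\star sp(f),\qquad sp(P^\star\phi)\le(K^\star-1)sp(f).\tag{6}$$
By (5) and (6), $E_v\le(K^\star-1)E_d$. The series for $V^\star_\gamma$ gives $E_d\le\varepsilon K^\star sp(\tilde R^\star)$. Substituting into (3) completes the proof. □

## C. Proof of Theorem 3 (Arbitrary Policy Classes)

Write $x_\pi=\sqrt{\Delta(\pi)}$. Fix any $\bar\pi\in\Pi$, and abbreviate $\bar x=x_{\bar\pi}$ and $\hat x=x_{\hat\pi}$. It suffices to prove the bounds with $\bar x$ in place of $\sqrt{\Delta_\Pi}$. We may assume $\hat x>\bar x+\sqrt\xi$, so that $\xi/(\hat x+\bar x)\le\sqrt\xi$.

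### C.1. Episodic Task

Put $\eta=\varepsilon BT^2/\sqrt\tau$ and $\mathrm{err}(\pi)=J(\pi)-J_\gamma(\pi;\rho_0)$. We prove that, for all $\pi\in\Pi$,
$$|\mathrm{err}(\pi)-\mathrm{err}(\pi^\star)|\le7\eta\,x_\pi .\tag{7}$$
The choice of $\hat\pi$ then gives $\hat x^2-\bar x^2\le\xi+7\eta(\hat x+\bar x)$. Dividing by $\hat x+\bar x$ proves (a).

Let $V^\pi=Z^\pi\tilde R^\pi$. Since $(I-\gamma P^\pi)(V^\pi-V^\pi_\gamma)=\varepsilon P^\pi V^\pi$,
$$\mathrm{err}(\pi)=\varepsilon\,\mathbb E_\pi\sum_{k\ge1}\gamma^{k-1}V^\pi(s_k).$$
Put $S=\varepsilon\sum_{k\ge1}\gamma^{k-1}V^\star(s_k)$ and $F=V^\star-V^\pi$. Then
$$\mathrm{err}(\pi)-\mathrm{err}(\pi^\star)=\big(\mathbb E_\pi S-\mathbb E_{\pi^\star}S\big)-\varepsilon\sum_{k\ge1}\gamma^{k-1}\mathbb E_\pi F(s_k).$$
Let $N$ be the episode length. Under either policy, the Markov property gives
$$\mathbb EN^2\le2\,\mathbb E\sum_{k<N}(N-k)\le2T^2.$$

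**Distribution error.** Let $\mu$ and $\mu^\star$ be the laws of the episode under $\pi$ and $\pi^\star$. By the chain rule,
$$\|\sqrt\mu-\sqrt{\mu^\star}\|_2^2\le\mathrm{KL}(\mu\|\mu^\star)=\Delta(\pi)/\tau.$$
Also $|S|\le\varepsilon BTN$. Cauchy–Schwarz gives
$$|\mathbb E_\pi S-\mathbb E_{\pi^\star}S|\le\|\sqrt\mu-\sqrt{\mu^\star}\|_2\Big(\sqrt{\mathbb E_\pi S^2}+\sqrt{\mathbb E_{\pi^\star}S^2}\Big)\le2\sqrt2\,\eta\,x_\pi .$$

**Value error.** By (2), $F=\tau Z^\pi k^\pi\ge0$. Thus $\mathbb E_\pi F(s_k)$ is a tail of the nonnegative series for $\Delta(\pi)$, and is at most $\Delta(\pi)$. It is also at most $2BT\Pr(N>k)\le4BT^3/k^2$. Therefore
$$\varepsilon\sum_{k\ge1}\mathbb E_\pi F(s_k)\le\varepsilon\int_0^\infty\min\Big\{\Delta(\pi),\frac{4BT^3}{u^2}\Big\}du=4\varepsilon\sqrt{BT^3}\,x_\pi\le4\eta\,x_\pi,$$
where the last step uses $\tau\le BT$. Since $2\sqrt2+4<7$, this proves (7). □

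### C.2. Continuing Task

Put $\omega=\varepsilon BK$ and $\eta=\omega\sqrt{K/\tau}$. Write $\rho=\rho_{\rm replay}=\sum_ic_id^{\pi_i}$ and $x_\rho^2=\sum_ic_i\Delta(\pi_i)$.

**Step 1: a first-order estimate.** Every $\pi\in\Pi\cup\{\pi^\star\}$ has $sp(U^\pi)\le\omega$ and $\langle d^\pi,U^\pi\rangle=J(\pi)$. Hence $\|U^\pi-J(\pi)\|_\infty\le\omega$. A $\xi$-maximizer from any distribution therefore has gap at most $\Delta_\Pi+2\omega+\xi$. In particular,
$$\hat x^2\le\bar x^2+3\omega,\qquad x_\rho^2\le\bar x^2+3\omega.\tag{8}$$

**Step 2: changing the state distribution.** Lemma 2 and (6) give, for every policy $\pi$,
$$|\langle d^\pi-d^\star,f\rangle|\le\eta\,x_\pi\qquad\text{if }sp(f)\le\omega,\tag{9}$$
$$\Big|\sqrt{\langle d^\pi,f\rangle}-\sqrt{\langle d^\star,f\rangle}\Big|\le\eta\sqrt{2/\omega}\;x_\pi\qquad\text{if }f\ge0,\ sp(f)\le2\omega.\tag{10}$$
The squares of the left sides are convex in $d^\pi$. Both bounds therefore also hold with $(\rho,x_\rho)$ in place of $(d^\pi,x_\pi)$.

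**Step 3: $\pi^\star$ is nearly discounted-optimal at every state.** We claim that, for all $\pi$ and $s$,
$$U^\pi(s)-U^\star(s)\le\eta^2/4.\tag{11}$$
Let $\delta_s$ be the point mass at $s$. Put $d=\varepsilon\delta_s(I-\gamma P^\pi)^{-1}$ and $\mathcal I_s=\langle d,k^\pi\rangle$. By (2), $\tilde R^\pi-\tilde R^\star=-\tau k^\pi-(P^\pi-P^\star)V^\star$. Hence
$$U^\pi(s)-U^\star(s)=\big\langle d,\tilde R^\pi-\tilde R^\star+\gamma(P^\pi-P^\star)V_\gamma^\star\big\rangle=-\tau\mathcal I_s-X,$$
where $X=\langle d,(P^\pi-P^\star)\phi^\star\rangle$ and $\phi^\star$ is as in (5).

Consider the restarted chains $M=\gamma P^\pi+\varepsilon\mathbf 1\delta_s$ and $M^\star=\gamma P^\star+\varepsilon\mathbf 1\delta_s$. Then $dM=d$. By joint convexity of KL and data processing, the divergence $\mathcal I$ in Lemma 2 is at most $\gamma\mathcal I_s$.

Let $f=\phi^\star-M^\star\phi^\star$, so that $\langle d,f\rangle=\gamma X$. By (5), $f$ differs from $\varepsilon V^\star$ by a constant. Thus (6) gives $sp(f)\le\omega$ and $sp(M^\star\phi^\star)\le\gamma(K-1)\omega$. Lemma 2(i) with $p=0$, together with $\gamma\ge1/2$, gives
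$$X^2\le\omega^2\Big(\frac1{2\gamma}+K-1\Big)\mathcal I_s\le K\omega^2\mathcal I_s .$$
Therefore $-\tau\mathcal I_s-X\le-\tau\mathcal I_s+\omega\sqrt{K\mathcal I_s}\le K\omega^2/(4\tau)$, which is (11).

**Step 4: the case $\bar x^2\le\omega/16$.** For $\pi\in\Pi$, define $F^\pi=U^\star-U^\pi+\eta^2/4$. By (11), $F^\pi\ge0$. Also $sp(F^\pi)\le2\omega$ and
$$\langle d^\pi,F^\pi\rangle=x_\pi^2+\langle d^\pi-d^\star,U^\star\rangle+\eta^2/4.$$
By (9), this lies between $(x_\pi-\eta/2)^2$ and $(x_\pi+\eta/2)^2$. Applying (10) to both $d^\pi$ and $\rho$ gives
$$\Big|\sqrt{\langle\rho,F^\pi\rangle}-x_\pi\Big|\le\frac\eta2+\eta\sqrt{2/\omega}\,(x_\pi+x_\rho).$$
The choice of $\hat\pi$ implies $\langle\rho,F^{\hat\pi}\rangle\le\langle\rho,F^{\bar\pi}\rangle+\xi$. Hence
$$\hat x-\bar x\le\sqrt\xi+\eta+\eta\sqrt{2/\omega}\,(\hat x+\bar x+2x_\rho).$$
In this case $\bar x\le\sqrt\omega/4$, and (8) gives $\hat x,x_\rho\le7\sqrt\omega/4$. It follows that
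$$\hat x-\bar x\le\sqrt\xi+\big(1+11/\sqrt2\big)\eta\le\sqrt\xi+9\eta .$$

**Step 5: the case $\bar x^2>\omega/16$.** For $\pi\in\Pi$, (9) gives
$$|\langle\rho,U^\pi\rangle-J(\pi)|=|\langle\rho-d^\pi,U^\pi\rangle|\le\eta(x_\pi+x_\rho).$$
The choice of $\hat\pi$ now implies
$$\hat x^2-\bar x^2\le\xi+\eta(\hat x+\bar x+2x_\rho).$$
By (8), $x_\rho\le7\bar x$, so $2x_\rho\le7(\hat x+\bar x)$. Dividing by $\hat x+\bar x$ gives $\hat x-\bar x\le\sqrt\xi+8\eta$.

The two cases together prove (b). □
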